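# The Winner's Curse in the Thresholded Lasso Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

The Thresholded Lasso bandit of Ariu, Abe and Proutière (2022) selects features with a twice-thresholded Lasso, refits them by least squares, and plays greedily. It may keep a few false positives. We ask whether these are harmless, or whether they are kept because they correlate with the noise. In general they are not harmless. With $s$ relevant features out of $d$, under the assumptions of that paper and for large $d$ and $T$, the worst-case regret of the algorithm is of order $s^{3/2}\log d\,\log T$ with the margin condition and $s^{1/4}\sqrt{T\log d}$ without it. This disproves the published bounds $O(\log d+\log T)$ and $O(\log d+\sqrt T)$. They fail even for i.i.d. Gaussian noise, because greedy play can steer the Lasso toward a noisy feature. We then find the assumption that decides the matter. Suppose that the Gram matrix is well conditioned on the support together with any $m$ further features. We determine the order of the dimension-dependent term for all $\sqrt s\lesssim m\le cs$, and prove that it disappears for $m\ge Cs$.

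## 1. Introduction

In a sparse linear contextual bandit, a learner sees $K$ feature vectors in $\mathbb R^d$ in every round and picks one. The mean reward is linear in the chosen vector and involves only $s\ll d$ of its coordinates. For most algorithms based on the Lasso, the part of the regret bound that grows with the horizon $T$ carries a factor $\log d$ or $\sqrt{\log d}$.

Ariu et al. (2022) proposed the Thresholded (TH) Lasso bandit to remove this factor. Their argument does not need exact support recovery. It shows that the selected set contains the support and $O(\sqrt s)$ false positives, and then treats the refit as a regression in dimension $O(s)$. The proof of their Lemma 5.7 does so by holding the selected set fixed. That set, however, is computed from the same noise as the refit. Among $d$ irrelevant features, some have a correlation with the noise of $\sqrt{\log d}$ standard deviations. If those are the ones selected, the refit suffers a winner's curse and the factor $\log d$ returns.

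It is not obvious that this can happen. With Gaussian noise and a design that ignores the learner's choices, it cannot (Appendix A). We show that it can as soon as either property is dropped.

**(i) A Curse Caused by Greedy Play.** We construct three-armed instances with standard Gaussian noise that satisfy every assumption of Ariu et al. and force regret $\Omega(\log d\,\log T)$, or $\Omega(\sqrt{T\log d})$ without the margin condition. The learner's own choices evict any false positive whose refitted coefficient is small, until one with a large coefficient remains.

**(ii) The Exact Worst Case.** With binary rewards, two arms suffice, and we obtain lower bounds that match our upper bounds. Both constructions work for every value of the tuning parameter.

**(iii) A Threshold for Dimension-Free Regret.** Ariu et al. assume a minimal eigenvalue bound on the support plus $m\asymp\sqrt s$ features. The curse persists up to $m=cs$. For $m\ge Cs$, the unmodified algorithm has regret additive in the dimension, for arbitrary sub-Gaussian noise. The proof does not rule out false positives. It shows that they can be predicted from the distant past.

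**Table 1.** The part of the regret that grows with $T$, up to constants. The fourth row assumes $\log d\ge\sqrt s$ and $T$ large.

| Result | With margin | Without margin |
|---|---|---|
| SA Lasso (Oh et al., 2021) | | $s\sqrt{T\log(dT)}$ |
| FS-WLasso (Lee et al., 2025) | $s^2\log(dT)\log T$ | |
| TH Lasso, stated by Ariu et al. | $s(\log s)^{3/2}\log T$ | $(\log s)\sqrt{sT}$ |
| TH Lasso, same assumptions, **exact worst case** | $s^{3/2}\log d\,\log T$ | $s^{1/4}\sqrt{T\log d}$ |
| TH Lasso, $m\ge Cs$, **upper bound** | $s^2\log(2s)\log T$ | $\sqrt{sT\log(2s)}$ |

## 2. Related Work

Bastani and Bayati (2020) analyzed a Lasso bandit with forced exploration. Oh et al. (2021) showed that greedy play suffices under symmetry assumptions. Under the margin condition, Li et al. (2021) proved a lower bound of order $\log d+\log T$. Their upper bound and that of Lee et al. (2025) contain the product $\log d\,\log T$.

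In the comparison table of Lee et al., TH Lasso has the only logarithmic bound without this product. Those authors note that one step of its analysis needs an $\ell_2$ bound on the features, and they restate the guarantee as $O(s^2\log(dT))$. Our lower bounds refute that version too.

For non-adaptive data, the thresholding scheme comes from Zhou (2010), whose full procedure also thresholds the refitted coefficients (see Remark 5.5). Belloni and Chernozhukov (2013, Theorem 4) bound the error of least squares after any selection rule, at a price of $\log d$ per false positive. Our general upper bound is of this type.

Zhao et al. (2021) give conditions on a fixed design under which the Lasso selects the same set as its noiseless counterpart, so that selection is free. We borrow the comparison with a noiseless Lasso. In a bandit this counterpart is itself random, since past noise shapes the design.

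Adaptive sampling is known to bias sample means (Nie et al., 2018), and Hamidi and Bayati (2020) built counterexamples for linear Thompson sampling. The bias studied here acts through the choice of features.

## 3. Model and Assumptions

### 3.1 Model and Notation

The context sets $(A_{t,1},\dots,A_{t,K})$ are i.i.d. over rounds. The learner picks one vector $A_t$ and observes $r_t=\langle A_t,\theta\rangle+\varepsilon_t$. Given the past, the current contexts and the action, $\varepsilon_t$ is centered and $\sigma$-sub-Gaussian. The regret is
$$R(T)=\mathbb E\sum_{t\le T}\max_k\langle A_{t,k}-A_t,\theta\rangle .$$

**Notation.** Let $S=\operatorname{supp}\theta$, $s=|S|$ and $\Sigma=\frac1K\sum_k\mathbb E[A_{t,k}A_{t,k}^\top]$. We write $\|w\|_Q^2=w^\top Qw$, and $w_B$, $Q_B$ for restrictions to $B\subset[d]$. The matrix $\Sigma(\vartheta)$ is $\mathbb E[AA^\top]$, where $A$ is the arm maximizing $\langle A,\vartheta\rangle$, with ties broken uniformly.

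### 3.2 Assumptions

**Assumption 3.1** (Scales). $\|\theta\|_1\le s_1$, $\min_{j\in S}|\theta_j|\ge s_2/s$, and $\|A_{t,k}\|_\infty\le s_A$.

**Assumption 3.2** (Compatibility). If $\|w_{S^c}\|_1\le3\|w_S\|_1$, then $s\|w\|_\Sigma^2\ge\phi_0^2\|w_S\|_1^2$.

**Assumption 3.3** (Greedy coverage). $\Sigma(\vartheta)\succeq\Sigma/\kappa$ for all $\vartheta$.

**Assumption 3.4** (Positive definiteness of order $m$). $\Sigma_B\succeq\alpha I$ for all $B\supset S$ with $|B|\le s+m$. Here $m\ge m_0:=\max\{1,\lfloor2\kappa\sqrt s/\phi_0^2\rfloor\}$.

Ariu et al. take $m=m_0$. In place of Assumption 3.3 they impose two conditions of Oh et al. (2021):

- *Relaxed symmetry:* the law of the context set is at most $\nu$ times the law of its negative.
- *Balanced covariance:* on each event that a linear function ranks the arms in a given strict order, the second moment matrix of a middle arm is at most $C_{\rm b}$ times the sum of those of the two extreme arms.

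They use these only to obtain Assumption 3.3 with $\kappa=2\nu C_{\rm b}$. For the lower bounds we verify the original conditions as well.

We call an instance **standard of order $m$** if it satisfies all of the above with
$$K\le3,\quad \sigma=s_2=\nu=1,\quad s_1=2,\quad s_A=6,\quad \phi_0^2=\alpha=\tfrac1{16},\quad C_{\rm b}=26,\quad\kappa=52 .$$

## 4. Algorithm

We study the algorithm of Ariu et al. without modification. It takes an input $\lambda_0>0$ and starts from $\hat\theta_1=0$.

**Algorithm 1** (TH Lasso bandit). In round $t$:

1. Play an arm maximizing $\langle A,\hat\theta_t\rangle$, breaking ties uniformly.
2. With $\lambda_t=\lambda_0\sqrt{2\log t\log d/t}$, let $\tilde\theta_t$ minimize $\frac1t\sum_{l\le t}(r_l-\langle A_l,\vartheta\rangle)^2+\lambda_t\|\vartheta\|_1$.
3. Set $\hat S_t^0=\{j:|\tilde\theta_{t,j}|>4\lambda_t\}$ and $\hat S_t=\{j\in\hat S^0_t:|\tilde\theta_{t,j}|\ge4\lambda_t|\hat S_t^0|^{1/2}\}$.
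4. Let $\hat\theta_{t+1}$ be the least squares estimate supported on $\hat S_t$.

Our results hold whichever minimizer is used in step 2.

## 5. Performance Guarantees

In the upper bounds, $\lambda_0$ is either any positive constant or the parameter-free choice $(\log\log d)^{-1/4}$ of Ariu et al. The constants $C$, $C_*$, $C_\tau$ depend only on $K$, $\sigma$, the constants in the assumptions, and $\lambda_0$ if it is constant. We assume $d\ge C$ and $T\ge2$, and set
$$\tau=\lceil C_\tau s^4\log d\,\log^2(2s\log d)\rceil .$$
We have not optimized the power of $s$ in $\tau$.

In the lower bounds, $c$ and $c_0$ are positive numerical constants. We assume that $s$ exceeds a numerical constant, that $m_0\le m\le c_0s$, and that $d\ge s^{10}$. The input $\lambda_0>0$ is arbitrary, and $T\ge T_0(s,d,\lambda_0)$. The instance may depend on $T$.

### 5.1 With the Margin Condition

**Assumption 5.1** (Margin). $\mathbb P(0<|\langle A_{t,k}-A_{t,k'},\theta\rangle|\le x)\le C_{\rm m}x$ for all $k\ne k'$ and $x>0$.

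**Theorem 5.2.** *Under Assumptions 3.1–3.4 and 5.1, Algorithm 1 satisfies:*

*(i) $R(T)\le C\big(\tau+s(s+\lceil s/m\rceil\log d)\log T\big)$.*

*(ii) If $m\ge C_*s$, then $R(T)\le C\big(\tau+s^2\log(2s)\log T\big)$.*

*Conversely, there are standard instances of order $m$ with $C_{\rm m}=1$ such that:*

*(iii) $K=2$, rewards lie in $\{-1,1\}$, and $R(T)\ge c\,(s^2/m)\log d\,\log T$.*

*(iv) $K=3$, the noise is i.i.d. standard Gaussian, and $R(T)\ge c\log d\,\log T$.*

### 5.2 Without the Margin Condition

**Theorem 5.3.** *Under Assumptions 3.1–3.4, Algorithm 1 satisfies:*

*(i) $R(T)\le C\big(\tau+\sqrt{(s+\lceil s/m\rceil\log d)T}\big)$.*

*(ii) If $m\ge C_*s$, then $R(T)\le C\big(\tau+\sqrt{sT\log(2s)}\big)$.*

*Conversely, there are standard instances of order $m$ such that:*

*(iii) $K=2$, rewards lie in $\{-1,1\}$, and $R(T)\ge c\sqrt{(s/m)T\log d}$.*

*(iv) $K=3$, the noise is i.i.d. standard Gaussian, and $R(T)\ge c\sqrt{T\log d}$.*

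Fix $s$, take $d$ large, and let $T\to\infty$. Then each of parts (iii) and (iv) contradicts the corresponding Theorem 5.2 or 5.3 of Ariu et al., for both of their tunings. Parts (i) and (iii) have the same term in $\log d$, and $m=m_0$ gives the fourth row of Table 1. Part (ii) applies in particular whenever $\Sigma\succeq\alpha I$.

### 5.3 Sketch of the Proof of Theorems

The theorems are proved in Appendix B and the lemmas in Appendix C.

**(1) Reduction to the Noise on the False Positives.** Let
$$z_t=\frac1t\sum_{l\le t}\varepsilon_lA_l,\qquad\hat\Sigma_t=\frac1t\sum_{l\le t}A_lA_l^\top,\qquad\bar\Sigma_t=\frac1t\sum_{l\le t}\Sigma(\hat\theta_l).$$
For a small constant $\eta>0$, let $\mathcal E_t$ be the event that $\|z_t\|_\infty\le\eta\lambda_t$ and all entries of $\hat\Sigma_t-\bar\Sigma_t$ are at most $\eta/s$ in absolute value.

**Lemma 5.4.** *For $t\ge\tau$, we have $\mathbb P(\mathcal E_t^c)\le t^{-6}$. On $\mathcal E_t$, we have $S\subset\hat S_t$, $|\hat S_t\setminus S|\le\min\{m_0,C\lceil s/m\rceil\}$, and*
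$$\|\hat\theta_{t+1}-\theta\|_2+\|\hat\theta_{t+1}-\theta\|_\Sigma\le C\|z_{t,\hat S_t}\|_2 .$$

The size of the curse is therefore
$$\Gamma_t=t\,\mathbb E\big[\mathbb 1_{\mathcal E_t}\|z_{t,\hat S_t\setminus S}\|_2^2\big].$$

**Remark 5.5.** The lower bounds concern the algorithm, not the problem. On $\mathcal E_t$, Lemma 5.4 gives $\|\hat\theta_{t+1}-\theta\|_2\le C\eta\lambda_t\sqrt s$. Thresholding the *refit* at $4\lambda_t|\hat S_t|^{1/2}$, as Zhou (2010) does, therefore returns exactly $S$. With this extra step and a second refit, the bounds (6) below hold with $\Gamma_t=0$, already for $m=m_0$.

**(2) Predicting the False Positives.** When $m\ge C_*s$, the matrix $\bar\Sigma_t$ confines the false positives to $O(1)$ candidates. These candidates restrict the next greedy policies, which in turn restrict the next values of $\bar\Sigma_t$. Counting the possible futures gives a short list of candidates, known before most of the noise is drawn.

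**Lemma 5.6.** *If $m\ge C_*s$ and $t\ge\tau$, then $\Gamma_t\le C\big(s\log(2s)+(\tau+\sqrt t)\log d/t\big)$.*

**(3) A Design on Which the Lasso Is Indifferent.** Put
$$p=s-1,\quad P=\{2,\dots,s\},\quad N=\lfloor c_0s/m\rfloor,\quad n=\lceil C_0m\log d\rceil,\quad L=\tfrac14\log d .$$
Here $C_0$ is a large numerical constant and $c_0$ is then taken small. Note that $1\le N\le c_0\sqrt s\le m$. Let $\theta_1=1$, $\theta_j=1/p$ on $P$, and $\theta_j=0$ elsewhere.

Split $S^c$ into $N+p$ blocks $H_i$, each of size at least $d/(4s)$. The first $N$ blocks are *heavy* and the others *light*. Let $\mu$ be the probability vector on the blocks that gives $80/\sqrt p$ to each heavy block and equal mass to the light ones. For small $c_0$, the light blocks have total mass at least $1/2$, and $\sqrt N\|\mu\|_2\le1/200$.

**Lemma 5.7.** *There are vectors $y_j\in\{-1,1\}^n$, $j\in S^c$, such that:*

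*(a) $\frac12\|w\|_2^2\le\frac1n\|\sum_jw_jy_j\|_2^2\le2\|w\|_2^2$ for all $m$-sparse $w\in\mathbb R^{S^c}$.*

*(b) For every block, $\operatorname{conv}\{y_j:j\in H_i\}$ contains $\mathcal Y=\{y:\|y\|_\infty\le\frac12,\ \|y\|_2^2\le L\}$.*

Take the following independent variables:

- uniform signs $W$, $W'$, $(\xi_j)_{j\in P}$ and $(\zeta_i)_{i\le N+p}$;
- a vector $g$ uniform on $\{\pm e_1,\dots,\pm e_n\}$;
- a symmetric $Y$, where $|Y|$ is an equal mixture of the uniform laws on $[0,h]$ and $[\frac12,1]$, for some $h\in(0,\frac12]$.

Two more parameters will be chosen later. The vector $a$ is either $0$ or a unit vector indexed by the blocks and supported on the heavy ones. The variable $\chi$ is either $0$ or, when $h=\frac12$, the indicator of $|Y|\le1/p$.

Fix a unit vector $b$ supported on $P$ with $\sum_jb_j=0$ and $\|b\|_\infty\le2/\sqrt p$. Define
$$\begin{aligned}X_j&=\xi_j+W/\sqrt p+b_j\big(\langle a,\zeta\rangle+\sqrt p\,W'\chi\big)&&(j\in P),\\X_j&=4W/\sqrt p+\zeta_i-\langle\mu,\zeta\rangle+\langle y_j,g\rangle&&(j\in H_i),\\X_1&=Y-\tfrac1p\textstyle\sum_{j\in P}X_j .\end{aligned}$$
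Then $\langle X,\theta\rangle=Y$ and $\|X\|_\infty\le5$.

For $w\in\mathbb R^d$, write $w'=w-w_1\theta$, $M_i=\sum_{j\in H_i}w_j$, $\Lambda=\sum_iM_i$ and $x=\langle b,w\rangle$. Then
$$\begin{aligned}\langle X,w\rangle={}&w_1Y+\langle\xi,w'_P\rangle+\frac W{\sqrt p}\Big(\sum_{j\in P}w'_j+4\Lambda\Big)+\langle\zeta,M-\Lambda\mu+xa\rangle\\&+\sqrt p\,W'\chi x+\Big\langle g,\sum_{j\notin S}w_jy_j\Big\rangle .\end{aligned}\tag{1}$$
The six terms are uncorrelated and $\mathbb EY^2\ge1/4$. So $\Sigma^0=\mathbb EXX^\top$ satisfies
$$\|w\|_{\Sigma^0}^2\ge\frac18\|w_S\|_2^2+\frac1n\Big\|\sum_{j\notin S}w_jy_j\Big\|_2^2 .\tag{2}$$
Hence any $\Sigma\succeq\Sigma^0/2$ satisfies Assumptions 3.2 and 3.4 with $\phi_0^2=\alpha=1/16$.

Formula (1) has the form $\langle f,\Phi w\rangle$, where $\Phi w=(w_S,M,\sum_jw_jy_j)$ and $f$ is a bounded random vector. It also shows that $\Psi=\mathbb Eff^\top$ is positive definite, uniformly in $h$. Let $\mathbf e=(\mathbf 1,\mathbf 1,0)$, so that $\langle\mathbf e,\Phi w\rangle=\sum_jw_j$.

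Given i.i.d. pairs $(X_l,\varepsilon_l)$, let $\hat\Psi_t=\frac1t\sum_{l\le t}f_lf_l^\top$ and
$$\hat\beta_t=\hat\Psi_t^{-1}\Big(\frac1{t\lambda_t}\sum_{l\le t}\varepsilon_lf_l-\frac{\mathbf e}2\Big),\qquad\hat e_l=\varepsilon_l-\lambda_t\langle f_l,\hat\beta_t\rangle .$$
Let $v_t^F$ be the error of least squares on $S\cup F$ for the data $(X_l,Y_l+\varepsilon_l)_{l\le t}$.

A *perturbation* of size $\delta$ replaces $X_l$ by $X_l+\delta Z_l$, where $Z_l\perp\theta$, $\|Z_l\|_\infty\le2$, and the light entries of $Z_l$ are at most $\delta$ in absolute value. It gives feature $j$ the *score* $\mathrm{sc}_j(t)=\sum_{l\le t}Z_{l,j}\hat e_l$.

**Lemma 5.8.** *As $t\to\infty$, $\hat\beta_t$ converges in probability to a vector $\beta^*$ with*
$$\langle f,\beta^*\rangle=-\frac{Y}{\mathbb EY^2}-\frac38\sum_{j\in P}\xi_j-\frac{\sqrt p}8W .\tag{3}$$
*There are events $\mathcal D_t$, determined by $(X_l,\varepsilon_l)_{l\le t}$, with $\mathbb P(\mathcal D_t)\to1$ and the following property. For each outcome in $\mathcal D_t$ and each $\varrho>0$, there is $\delta_0>0$ such that the following holds for every perturbation of size $\delta\le\delta_0$. If the top score in each heavy block leads by at least $\varrho$, and $F$ is the set of the $N$ leaders, then*
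$$\hat S_t=S\cup F,\qquad\|\hat\theta_{t+1}-\theta-v_t^F\|_2\le1/t .\tag{4}$$

**(4) Two Ways to Bias the Choice.** It remains to make the scores favor noisy features. With binary rewards, the noise variance depends on the context, and this correlates the scores with the refit error. With Gaussian noise, we let the greedy rule choose $Z_l$, so that a selected feature loses score while its refitted coefficient is small.

Both arguments end with the same observation. Suppose that the arms are $\pm X'$, where $\langle X',\theta\rangle=Y$ and the sign of $Y$ is independent of $(|Y|,X'_2,\dots,X'_d)$. Let $|\vartheta_1|\le2$. If $|\langle X',\vartheta'\rangle|>2|Y|$, the greedy choice for $\vartheta$ ignores the sign of $Y$, and so loses $2|Y|$ half of the time. Its expected regret is thus at least
$$\mathbb E\big[|Y|\,\mathbb 1\{|\langle X',\vartheta'\rangle|>2|Y|\}\big].\tag{5}$$

## 6. Conclusion

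Having few false positives does not make a refit dimension-free. For TH Lasso, the deciding quantity is the order $m$ of positive definiteness, and the transition occurs at $m\asymp s$.

Our lower bounds are worst-case statements for large $T$, and we have not quantified $T_0$. We also leave open the best dependence on $s$ in Theorem 5.2(ii) and in the Gaussian lower bounds.

# Appendix

## A. Additional Result: Gaussian Noise without Feedback

The following baseline rests on the translation property of the Lasso that underlies the polyhedral method of Lee et al. (2016).

**Proposition A.1.** *In the setting of the upper bounds, suppose that the arms are $\pm X_t$, where $X_t$ has a density, and that the noise is i.i.d. $\mathrm N(0,\sigma^2)$, independent of the contexts. Then $\Gamma_t\le Cs$ for $t\ge\tau$.*

*Proof.* Negating an observation $(A_l,r_l)$ changes no estimate. We may thus take the design to be $(X_l)_{l\le t}$ and condition on it. Almost surely, the Lasso solution is unique for every response and has at most $t$ nonzero entries (Tibshirani, 2013).

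Let $q=\pm\sigma/(s_A\sqrt t)$, so that $|q|\le2\lambda_t$. Add $q$ times column $j$ to the response, and suppose that the resulting $j$-th coefficient exceeds $4\lambda_t$ in absolute value. Subtracting $qe_j$ from that solution preserves its signs and residual, so it gives the solution for the original response. Hence $|\tilde\theta_{t,j}|>2\lambda_t$.

With $\bar z_j=\sqrt t\,z_{t,j}/(\sigma s_A)$, the likelihood ratio of this shift is at least $e^{\pm\bar z_j-1/2}$. Therefore
$$\mathbb E\big[e^{\pm\bar z_j}\mathbb 1\{j\in\hat S_t^0\}\big]\le e^{1/2}\,\mathbb P(|\tilde\theta_{t,j}|>2\lambda_t).$$
Use $\bar z_j^2\le e^{\bar z_j}+e^{-\bar z_j}$ and sum over $j$. The number of coefficients above $2\lambda_t$ is at most $Cs$ on $\mathcal E_t$, by (10) below, and at most $t$ otherwise. ∎

The contexts of Appendix B.2 satisfy these hypotheses. By (6), replacing their binary rewards with Gaussian ones removes $d$ from the growing part of the regret.

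## B. Proof of Theorems

### B.1 Upper Bounds: Parts (i) and (ii)

Let $t\ge\tau$ and $v=\hat\theta_{t+1}-\theta$. The loss in round $t+1$ is at most $2\max_k|\langle A_{t+1,k},v\rangle|$, whose conditional mean is at most $2\sqrt K\|v\|_\Sigma$.

The loss is also at most $2s_A\|v\|_1$, and it vanishes unless two arms have a gap in $(0,2s_A\|v\|_1]$. Under the margin condition its conditional mean is thus at most $C\|v\|_1^2$, which is at most $Cs\|v\|_2^2$ on $\mathcal E_t$.

No round costs more than $2s_As_1$, and $\mathbb E\|z_{t,S}\|_2^2\le Cs/t$. Lemma 5.4 now gives, with and without the margin condition respectively,
$$R(T)\le C\tau+C\sum_{t=\tau}^T\frac{s(s+\Gamma_t)}t,\qquad R(T)\le C\tau+C\sum_{t=\tau}^T\sqrt{\frac{s+\Gamma_t}t}.\tag{6}$$

Since $t\,\mathbb E\|z_t\|_\infty^2\le C\log d$, Lemma 5.4 yields $\Gamma_t\le C\lceil s/m\rceil\log d$. This proves part (i).

For part (ii), insert Lemma 5.6. Its second term adds at most $Cs\log d\le C\tau$ to the first sum. For the second sum, split at $t=\tau^2$. The added amount is at most
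$$C\sqrt{\tau\log d}\,\log\tau+CT^{1/4}\sqrt{\log d}\le C(\tau+\sqrt T).\qquad∎$$

### B.2 Binary Rewards: Part (iii)

In this section and the next, $s,d,\lambda_0$ are fixed. Limits as $t\to\infty$ are uniform in $h$. Indeed, $f$ is uniformly bounded, the noise is sub-Gaussian and $\Psi$ is bounded below, so each argument applies along any sequence on which $h$ converges. Given $T$, we choose $h$ first and a sufficiently small $\delta$ last.

Both constructions use an independent jitter vector $U\perp\theta$ with amplitude $\varpi$. Its entries $U_j$, $j\ge2$, are independent. They are uniform on $[-\varpi,\varpi]$ if $j$ is in $P$ or heavy, and uniform on $[-\delta,\delta]$ if $j$ is light. We set $U_1=-\frac1p\sum_{j\in P}U_j$.

**The instance.** For $G\sim\mathrm N(0,I_n)$ and $i\le N$, let
$$q_i(G)=\max_{j\in H_i}\langle y_j,G\rangle/\sqrt n,\qquad\bar q=\|\mathbb Eq\|_2,\qquad a=\mathbb Eq/\bar q .$$
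Since $\sqrt{L/n}\operatorname{sgn}G\in\mathcal Y$, Lemma 5.7(b) gives
$$q_i(G)\ge\sqrt L\,\|G\|_1/n .\tag{7}$$
In particular $\bar q\ge\sqrt{NL}/2$.

Let $\omega=\operatorname{sgn}(\frac12-|Y|)$ and $\varpi=\delta$. Put $Z_j=U_j+\omega\langle y_j,g\rangle$ for heavy $j$, and $Z_j=U_j$ otherwise. The arms are $\pm X'$ with $X'=X+\delta Z$. Rewards lie in $\{-1,1\}$ and have the prescribed mean.

The law of $X'$ is symmetric. Since $\mathbb E\omega=0$, the vectors $Z$ and $X$ are uncorrelated, so $\Sigma(\vartheta)=\Sigma\succeq\Sigma^0$. Balanced covariance is vacuous for two arms. The instance is therefore standard, and it has $C_{\rm m}=1$ when $h=\frac12$.

Negating observations where necessary, the data are $(X_l+\delta Z_l,Y_l+\varepsilon_l)$. They are i.i.d., and the conditional variance of $\varepsilon_l$ is $1-Y_l^2$.

**The limit.** As $\mathbb E[\omega gf^\top]=0$ and $\lambda_t\to0$, the heavy scores are
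$$\mathrm{sc}_j(t)=\Big\langle y_j,\sum_{l\le t}\omega_l\varepsilon_lg_l\Big\rangle+o_{\mathbb P}(\sqrt t),$$
up to a jitter term that vanishes with $\delta$. Let $\sigma_0^2=\mathbb E\varepsilon^2\le1$. By the central limit theorem,
$$\Big(\frac1{\sqrt t}\sum_l\varepsilon_lX_l,\ \frac{\sqrt n}{\sigma_0\sqrt t}\sum_l\omega_l\varepsilon_lg_l\Big)\Rightarrow(z,G),$$
a centered Gaussian pair with $G\sim\mathrm N(0,I_n)$. Computing covariances gives $\mathbb E[z_S\mid G]=0$ and, for $j\notin S$,
$$\mathbb E[z_j\mid G]=\rho\,\langle y_j,G\rangle/\sqrt n,\qquad\rho=\frac{\mathbb E[\omega(1-Y^2)]}{\sigma_0}=\frac{7/12-h^2/3}{2\sigma_0}\ge\frac14 .$$

The $y_j$ are distinct, so the maximizers in $q_i(G)$ are almost surely unique. Call their set $F$, and let $B=S\cup F$. With probability tending to one, Lemma 5.8 applies with $\varrho=1$. Moreover, $\sqrt t$ times the least squares error on $S$ and the leaders converges in law to $V=(\Sigma_B^0)^{-1}z_B$.

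**The bias.** Let $w=\mathbb E[V\mid G]$, and let $\Omega$ be the $F\times F$ block of $(\Sigma^0_B)^{-1}$. Then $w_F=\rho\,\Omega q$. By (2), $\Omega\preceq8I$. By (1) and Lemma 5.7(a), $\Sigma_F^0\preceq5I$, so $\Omega\succeq I/5$.

Each $q_i$ is 1-Lipschitz in $G$, so its variance is at most one. Hence, with probability at least $1/2$,
$$\|q-\bar qa\|_2\le\sqrt{2N}\le\bar q/200,$$
where the last step uses that $L$ is large.

Since $b$ is supported on $S$, we have $b^\top\Sigma^0w=0$. By (1), this reads
$$(2+p\,\mathbb E\chi)\langle b,w\rangle=-\langle a,w_F\rangle+\Lambda\langle a,\mu\rangle .$$
Here $p\,\mathbb E\chi\le1$ and $|\Lambda\langle a,\mu\rangle|\le\|w_F\|_2/200$. On the event above,
$$3|\langle b,w\rangle|\ge\rho\bar q\Big(\frac15-\frac8{200}-\frac{8.04}{200}\Big)\ge\frac{\sqrt{NL}}{80}.$$

Given $G$, the variable $\langle b,V\rangle$ is Gaussian with mean $\langle b,w\rangle$. So $|\langle b,V\rangle|\ge\sqrt{NL}/240$ with probability at least $1/4$.

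Set $\Delta_t=\sqrt{NL/t}/250$ and recall that $\langle b,\theta\rangle=0$. By (4), there is $t_0$ such that, for every $T$ and all small $\delta$,
$$\mathbb P\big(|\langle b,\hat\theta_{t+1}\rangle|>\Delta_t,\ |\hat\theta_{t+1,1}|\le2\big)\ge\tfrac15\qquad(t_0\le t\le T).$$

**The regret.** We apply (5) on this event, with $\vartheta=\hat\theta_{t+1}$.

For Theorem 5.2, take $h=\frac12$ and $\chi=\mathbb 1\{|Y|\le1/p\}$. For large $t$ we have $\sqrt p\,\Delta_t/2\le1/p$. If $|Y|\le\sqrt p\,\Delta_t/2$, then by (1) at least one value of $W'$ makes $|\langle X',\vartheta'\rangle|>\sqrt p\,\Delta_t$. So (5) is at least $p\Delta_t^2/16$. Summing over $t$ gives $R(T)\ge c\,sN\log d\,\log T$.

For Theorem 5.3, take $h=\Delta_T/4$ and $\chi=0$. Then $\|\vartheta'_P\|_2\ge|\langle b,\vartheta\rangle|>4h$. The Paley–Zygmund inequality gives $\mathbb P(|\langle\xi,\vartheta'_P\rangle|>2h)\ge3/16$. As $\xi$ is symmetric and independent of the other variables, (5) is at least $\frac3{32}\cdot\frac h4$. Summing gives $R(T)\ge c\sqrt{NT\log d}$.

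Finally, $N\ge c_0s/(2m)$. ∎

### B.3 Gaussian Noise: Part (iv)

**The instance.** It suffices to treat $m=\lfloor c_0s\rfloor$. Then $N=1$, and we write $H=H_1$. Take $a=0$, $\chi=0$, $\varpi=1$ and $X'=X+\delta U$. Set
$$c_+=\sqrt L/20\ge1,\qquad c_-=1/(300|H|).$$

With probability $1/2$ the round is *ordinary*, and the arms are $(X',-X',X')$. Otherwise it is a *probe*. We then draw a uniform $k\in H$ and a uniform sign $\iota$, and the arms are
$$X'+\frac{\delta\iota W}{c_+}e_k,\qquad X'+\frac{\delta\iota W}{c_+}c_\iota b,\qquad X'-\frac{\delta\iota W}{c_+}c_\iota b .$$

The law of the context set is symmetric, and ordinary rounds give $\Sigma\succeq\Sigma^0/2$. The arms of a probe have equal means, so $C_{\rm m}=1$ when $h=\frac12$.

We check balanced covariance and Assumption 3.3. In an ordinary round, all arms have the same matrix $AA^\top$. In a probe, the ranking of the arms by any linear function depends only on $(W,\iota,k)$. Given these variables, any two arms $A,\tilde A$ satisfy
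$$\langle A-\tilde A,w\rangle^2\le4\delta^2\|w'_{P\cup H}\|_2^2\le12\delta^2\,\mathbb E\langle U,w\rangle^2\le12\,\mathbb E\langle A,w\rangle^2 .$$
Hence $\mathbb E\langle\tilde A,w\rangle^2\le26\,\mathbb E\langle A,w\rangle^2$, and both conditions follow. The instance is standard.

After negating the rounds in which $-X'$ is played, the data are $(X_l+\delta Z_l,Y_l+\varepsilon_l)$. The $X_l$ are i.i.d., and the $\varepsilon_l$ are independent standard Gaussians. Only $Z_l$ depends on the learner.

**Step 1: small coefficients lose score.** Let $x_l=\langle b,\hat\theta_l\rangle$. Let $D_k(t)$ count the rounds $l\le t$ with
$$c_-|x_l|<|\hat\theta_{l,k}|<c_+|x_l| .$$
Rounds with $0\ne|\hat\theta_{l,k}|=c_\pm|x_l|$ are counted with weight $1/2$.

Apart from ties, the first arm of a probe is played exactly when $\iota W\hat\theta_{l,k}>c_\iota|x_l|$. This adds $\iota W/c_+$ to $Z_{l,k}$. By (3), $\mathbb E[\langle f,\beta^*\rangle\mid W]=-\sqrt p\,W/8$. Averaging over $W$, $\iota$ and the tie-breaking gives
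$$-\mathbb E\big[Z_{l,k}\langle f_l,\beta^*\rangle\mid\text{past}\big]=-\frac{\sqrt p}{64|H|c_+}\big(D_k(l)-D_k(l-1)\big).$$
The martingale $\sum_lZ_{l,k}\varepsilon_l$ is $O_{\mathbb P}(\sqrt t)=o_{\mathbb P}(t\lambda_t)$. Using $\hat\beta_t\to\beta^*$ and Azuma's inequality, we get, uniformly in $\delta$,
$$\frac{\mathrm{sc}_k(t)}{t\lambda_t}=-\frac{\sqrt p}{64|H|c_+}\cdot\frac{D_k(t)}t+o_{\mathbb P}(1).\tag{8}$$

**Step 2: the counters stay level.** Let $k_t$ be the feature with the top score. The difference $\mathrm{sc}_k(t)-\mathrm{sc}_{k'}(t)$ is $(U_{t,k}-U_{t,k'})\hat e_t$ plus a remainder. The pair formed by $\hat e_t$ and this remainder is independent of $U_t$, and $\hat e_t=\varepsilon_t+o_{\mathbb P}(1)$. So the lead is at least $1/t$ with probability tending to one, uniformly in $\delta$.

Call round $t\ge1$ *good* if (4) holds with $F=\{k_t\}$ and $D_{k_t}(t)\le\min_kD_k(t)+\pi_t$. By (8) and Lemma 5.8, we can choose a nondecreasing sequence $\pi_t=o(t)$ such that
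$$\lim_{t\to\infty}\limsup_{\delta\to0}\mathbb P(t\text{ is not good})=0 .$$
Let $\mathrm{sp}(t)$ be $\pi_t+2$ plus the number of rounds up to $t$ that are not good. Then $\limsup_{\delta\to0}\mathbb E\,\mathrm{sp}(t)=o(t)$.

After a good round $l$, only $D_{k_l}$ can increase, because $\hat\theta_{l+1,k}=0$ for the other $k\in H$. Considering the last such increase of each counter gives
$$\max_kD_k(t)-\min_kD_k(t)\le\mathrm{sp}(t).\tag{9}$$

**Step 3: one counter stops.** Write $v_l^k=v_l^{\{k\}}$. Jointly in $k$, we have $\sqrt t\,v_t^k\Rightarrow V^k=(\Sigma^0_{S\cup\{k\}})^{-1}z_{S\cup\{k\}}$, where $z\sim\mathrm N(0,\Sigma^0)$.

By (1), $\Sigma^0b=b$. So $\langle b,V^k\rangle=\langle b,z\rangle$ is the same standard Gaussian for every $k$. Its absolute value lies in $(\frac12,1)$ with probability above $0.29$.

The residual of $X_k$ after regression on $X_S$ is $\langle y_k,g\rangle$ plus an independent variable that does not depend on $k$. Its variance $\varsigma^2$ lies in $[1,5]$. Thus
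$$V_k^k=\varsigma^{-2}\big(G_0+\langle y_k,G\rangle/\sqrt n\big)$$
for a Gaussian scalar $G_0$ and $G\sim\mathrm N(0,I_n)$. Applying (7) to $G$ and $-G$ gives $\max_k|V_k^k|\ge\sqrt L\|G\|_1/(5n)$. This exceeds $c_+$ with probability at least $0.99$. A union bound gives $\min_k|V_k^k|>c_-$ with probability at least $0.99$.

By Donsker's theorem and continuity of Brownian paths, these strict inequalities persist over a short window. Precisely, there is $\gamma\in(0,1)$, independent of $h$, for which the following event $\mathcal W_t$ has probability at least $1/4$ for large $t$. Put $t'=\lfloor(1+\gamma)t\rfloor$. The event is that there exists $k^*\in H$ such that, for all $l\in[t,t']$, all $k\in H$ and all $v$ within distance $1/t$ of $v_l^k$,
$$\|v\|_2<1,\qquad\tfrac12<\sqrt t\,|\langle b,v\rangle|<1,\qquad\sqrt t\,|v_k|>\begin{cases}c_+&\text{if }k=k^*,\\c_-&\text{otherwise.}\end{cases}$$

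On $\mathcal W_t$, the counter $D_{k^*}$ does not increase after any good round of the window. By (9), every counter then increases by at most $3\,\mathrm{sp}(t')$ over the window.

After a good round $l\in[t,t')$, we have $|\hat\theta_{l+1,k_l}|>c_-|x_{l+1}|$. So either $D_{k_l}$ increases by at least $1/2$, or
$$|\hat\theta_{l+1,k_l}|>c_+|x_{l+1}|>\Delta:=c_+/(2\sqrt t).$$
On $\mathcal W_t$, all but $7|H|\,\mathrm{sp}(t')$ rounds of the window are therefore good and satisfy the last display. For large $t$ and small $\delta$, the expected number of such rounds is at least $\gamma t/5$.

**Step 4: the regret.** After such a round, let $\vartheta=\hat\theta_{l+1}$. The variable $\langle X',\vartheta'\rangle$ contains the independent symmetric summand $\vartheta_{k_l}\langle y_{k_l},g\rangle$, whose absolute value exceeds $\Delta$. The next round is ordinary with probability $1/2$. By (5), it costs at least
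$$\tfrac14\,\mathbb E\big[|Y|\,\mathbb 1\{|Y|\le\Delta/2\}\big].$$

For $h=\frac12$ this equals $\Delta^2/32$, so each window costs at least $c\gamma L$. At least $\log T/(2\gamma)-2$ consecutive windows fit between $\sqrt T$ and $T$. Hence $R(T)\ge c\log d\,\log T$.

For $h=c_+/(4\sqrt T)$ the cost is at least $h/16$. The same windows cover at least $T/3$ rounds. Hence $R(T)\ge c\sqrt{T\log d}$. ∎

## C. Proof of Lemmas

In C.1 and C.2, constants that multiply $\eta$ do not depend on $\eta$. We choose $\eta$ small, and then $C_\tau$ large.

### C.1 Proof of Lemma 5.4

Azuma's inequality and a union bound give
$$\mathbb P(\mathcal E_t^c)\le2d^2\exp\Big(-\frac{\eta^2t}{8s_A^4s^2}\Big)+2d\exp\Big(-\frac{\eta^2\lambda_0^2\log t\log d}{\sigma^2s_A^2}\Big).$$
For either tuning, $\lambda_0^2\log d$ and $\lambda_0^2\log\tau$ are large when $d\ge C$. So the right side is at most $t^{-6}$ for $t\ge\tau$. The choice of $\tau$ also ensures $\lambda_t\le\eta/s^2$.

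Work on $\mathcal E_t$, and let $u=\hat u_t:=(\tilde\theta_t-\theta)/\lambda_t$. Comparing the Lasso objective at $\tilde\theta_t$ and at $\theta$, with $\eta\le1/4$, gives
$$\|u\|_{\hat\Sigma_t}^2+\tfrac12\|u\|_1\le2\|u_S\|_1 .$$
So Assumption 3.2 applies to $u$, and
$$\|u\|_{\hat\Sigma_t}^2\ge\|u\|_\Sigma^2/\kappa-16\eta\|u_S\|_1^2/s\ge\|u\|_\Sigma^2/(2\kappa).$$
Together with $\|u_S\|_1\le\sqrt s\|u\|_\Sigma/\phi_0$, this yields
$$\|u\|_1\le4\kappa s/\phi_0^2,\qquad\|u\|_\Sigma\le4\kappa\sqrt s/\phi_0 .\tag{10}$$

In particular $|\hat S_t^0|\le Cs$. For $j\in S$, the coefficient $\tilde\theta_{t,j}$ has the sign of $\theta_j$ and absolute value at least $s_2/(2s)$, so it passes both thresholds. Thus $S\subset\hat S_t$ and $|\hat S^0_t|\ge s$, and every false positive has $|u_j|\ge4\sqrt s$. By (10), there are at most $m_0$ of them.

Next we use a transfer inequality, proved by Maurey's sampling argument as in Oliveira (2016). For every $w$,
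$$\alpha\|w\|_2^2\le\|w\|_\Sigma^2+s_A^2\|w\|_1^2/m .\tag{11}$$
To see this, draw $m$ independent indices $j\notin S$ with probabilities proportional to $|w_j|$. Let $\tilde w$ be $w_S$ plus the average of the corresponding vectors $\|w_{S^c}\|_1\operatorname{sgn}(w_j)e_j$. Then $\mathbb E\tilde w=w$, and Assumption 3.4 gives
$$\alpha\|w\|_2^2\le\alpha\,\mathbb E\|\tilde w\|_2^2\le\mathbb E\|\tilde w\|_\Sigma^2\le\|w\|_\Sigma^2+s_A^2\|w\|_1^2/m .$$
By (10) and (11), $\|u\|_2^2\le C(s+s^2/m)$. So there are at most $C\lceil s/m\rceil$ false positives.

Finally, let $B=\hat S_t$ and $v=\hat\theta_{t+1}-\theta$. Assumption 3.4 gives $\alpha\|v\|_2^2\le\|v\|_\Sigma^2$, and $\|v\|_1^2\le Cs\|v\|_2^2$. By the normal equations,
$$\|v\|_\Sigma^2/(2\kappa)\le\|v\|_\Sigma^2/\kappa-C\eta\|v\|_2^2\le\|v\|_{\hat\Sigma_t}^2=\langle z_t,v\rangle\le\|z_{t,B}\|_2\|v\|_\Sigma/\sqrt\alpha .\qquad∎$$

### C.2 Proof of Lemma 5.6

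**The noiseless Lasso.** Let $\mathcal Q$ be the convex hull of the matrices $\Sigma(\vartheta)$. Every $Q\in\mathcal Q$ satisfies $\Sigma/\kappa\preceq Q\preceq K\Sigma$.

Put $\psi(u)=\langle\operatorname{sgn}\theta,u\rangle+\|u_{S^c}\|_1$. Any $u$ with $\|u\|_Q^2+\psi(u)\le0$ satisfies (10), by the same argument as before. So this objective has a minimizer, and we let $u(Q)$ be the one of least Euclidean norm. Define
$$F(Q)=\{j\notin S:|u_j(Q)|\ge2\sqrt s\}.$$
By (11) and $m\ge s$, we have $|F(Q)|\le C$.

Let $\|\cdot\|_*$ be the Hilbert norm dual to $\|\cdot\|_\Sigma$ on the range of $\Sigma$. For $Q,Q'\in\mathcal Q$,
$$\|Q'u(Q)\|_*\le C\sqrt s,\qquad\|u(Q)-u(Q')\|_\Sigma\le\kappa\|(Q-Q')u(Q)\|_* .\tag{12}$$
The first bound follows from $Q'\preceq K\Sigma$ and (10). For the second, write $u=u(Q)$ and $u'=u(Q')$. We have $-2Qu\in\partial\psi(u)$ and $-2Q'u'\in\partial\psi(u')$. Monotonicity of $\partial\psi$ gives $\|u-u'\|_{Q'}^2\le\langle(Q'-Q)u,u-u'\rangle$.

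On $\mathcal E_l$ with $l\ge\tau$, the Lasso has the correct signs on $S$. So $2z_l/\lambda_l-2\hat\Sigma_l\hat u_l\in\partial\psi(\hat u_l)$. With $u=u(\bar\Sigma_l)$, monotonicity and (10) give
$$\|\hat u_l-u\|_{\bar\Sigma_l}^2\le\big\langle z_l/\lambda_l-(\hat\Sigma_l-\bar\Sigma_l)\hat u_l,\ \hat u_l-u\big\rangle\le C\eta s .$$
It follows that on $\mathcal E_l$,
$$\|u(Q)-u(\bar\Sigma_l)\|_\Sigma\le\tfrac12\sqrt{\alpha s}\quad\Longrightarrow\quad\hat S_l\subset S\cup F(Q).\tag{13}$$
Indeed, the premise gives $\|\hat u_l-u(Q)\|_\Sigma^2\le\alpha s$. By (11), $\|\hat u_l-u(Q)\|_2^2\le s+Cs^2/m\le4s$ once $C_*$ is large. A false positive has $|\hat u_{l,j}|\ge4\sqrt s$, so it lies in $F(Q)$.

**Nets of greedy policies.** Fix $B$ with $|B|\le Cs$. For $\vartheta$ supported on $B$, the greedy rule is determined by the events $\{\langle A_{t,k}-A_{t,k'},\vartheta\rangle>0\}$. Each of these ranges over a class of VC dimension at most $|B|$.

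Under any probability measure, a class of VC dimension $V$ has an $L_1$ cover of radius $\varrho$ and size at most $e(V+1)(2e/\varrho)^V$ (Haussler, 1995). Hence $e^{Cs\log(2s)}$ greedy rules suffice to approximate all the others, up to disagreement on contexts of probability $\eta^2/s$. Let $\mathcal N(B)\subset\mathcal Q$ be the set of their Gram matrices.

If $Q\in\mathcal N(B)$ is the approximant of $\Sigma(\vartheta)$, the Cauchy–Schwarz inequality gives, for all $u$ satisfying (10),
$$\|(\Sigma(\vartheta)-Q)u\|_*\le Ks_A\|u\|_1\,\eta/\sqrt s\le C\eta\sqrt s .\tag{14}$$

**Proxies.** Fix $t\ge\tau$, and put $t_i=\lceil(1-\eta)^it\rceil$. Let $I$ be the last index with $t_I\ge\max\{\tau,\sqrt t\}$. Then $t_I\le2(\tau+\sqrt t)$. Let $\mathcal E=\bigcap_{l=t_I}^t\mathcal E_l$, so that $\mathbb P(\mathcal E^c)\le Ct^{-5/2}$.

Call $Q\in\mathcal Q$ a *proxy at $i$* if $\|u(Q)-u(\bar\Sigma_{t_i})\|_\Sigma\le\frac14\sqrt{\alpha s}$.

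For $1\le i\le I$ and $t_i\le l\le t_{i-1}$, the matrix $\bar\Sigma_l$ is a mixture of $\bar\Sigma_{t_i}$ and an element of $\mathcal Q$, the latter with weight at most $2\eta$. By (12), $\|u(\bar\Sigma_l)-u(\bar\Sigma_{t_i})\|_\Sigma\le C\eta\sqrt s$. So (13) shows that on $\mathcal E$, for any proxy $Q$ at $i$,
$$\operatorname{supp}\hat\theta_l\subset S\cup F(Q)\qquad(t_i<l\le t_{i-1}).\tag{15}$$

**Counting the futures.** Fix $1\le k\le I$. A *chain* is a sequence $(Q_k,\dots,Q_0)$ with $Q_k=\bar\Sigma_{t_k}$, in which each $Q_i$, $i<k$, is an average of $n_0$ elements, with repetition, of
$$\{Q_k\}\cup\bigcup_{i<i'\le k}\mathcal N\big(S\cup F(Q_{i'})\big).$$
Here $n_0$ is a large constant. Let $\mathcal C_k$ be the union of the sets $F(Q_0)$ over all chains. This set is known at time $t_k$. Each step of a chain has at most $(1+ke^{Cs\log(2s)})^{n_0}$ choices, so
$$\log(2+|\mathcal C_k|)\le Ck^2s\log(2s).$$

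We claim that on $\mathcal E$ some chain consists of proxies. The matrix $Q_k$ is a proxy at $k$. Suppose that $Q_k,\dots,Q_{i+1}$ have been found, and let $u=u(\bar\Sigma_{t_i})$.

The matrix $\bar\Sigma_{t_i}$ is a mixture of $Q_k$ and the matrices $\Sigma(\hat\theta_l)$ with $t_k<l\le t_i$. Let $\tilde Q$ be the average of $n_0$ independent draws from this mixture. By (12), the mean of $\|(\tilde Q-\bar\Sigma_{t_i})u\|_*^2$ is at most $Cs/n_0$. Fix draws for which this bound holds.

By (15), each drawn $\Sigma(\hat\theta_l)$ has an approximant in one of the permitted nets. Substitute these approximants to obtain $Q_i$. By (12) and (14),
$$\|u(Q_i)-u\|_\Sigma\le C(n_0^{-1/2}+\eta)\sqrt s\le\tfrac14\sqrt{\alpha s}.$$
This proves the claim. By (13), on $\mathcal E$ we have $\hat S_t\setminus S\subset\mathcal C_k$ for every $k$.

**Summing the noise.** On $\mathcal E$,
$$\max_{j\in\hat S_t\setminus S}t|z_{t,j}|\le t_I\|z_{t_I}\|_\infty+\sum_{k=1}^I\max_{j\in\mathcal C_k}\Big|\sum_{t_k<l\le t_{k-1}}\varepsilon_lA_{l,j}\Big| .$$
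Each $\mathcal C_k$ is fixed before the noise in its term is drawn. By the sub-Gaussian maximal inequality, the right side has $L_2$ norm at most
$$C\sqrt{t_I\log d}+C\sum_{k=1}^Ik\sqrt{t_{k-1}\,s\log(2s)}\le C\sqrt{t_I\log d}+C\sqrt{ts\log(2s)} .$$

On $\mathcal E_t$ there are at most $C$ false positives, and $\|z_t\|_\infty\le1$. So the event $\mathcal E_t\setminus\mathcal E$ adds at most $Ct^{-3/2}$ to $\Gamma_t$. Squaring the last bound and dividing by $t$ proves the lemma. ∎

### C.3 Proof of Lemma 5.7

Draw the $y_j$ independently and uniformly. For $C_0$ large, (a) holds with probability at least $3/4$, by the restricted isometry property of random sign matrices (Baraniuk et al., 2008). Part (b) is a property of random polytopes studied by Litvak et al. (2005). We give a direct proof.

Let $y\in\mathcal Y$ and $w\ne0$. Let $\upsilon$ have independent sign entries with mean vector $y$, and put $J=\langle\upsilon-y,w\rangle$. Each $\upsilon_i-y_i$ has variance at least $3/4$ and absolute value at most $3/2$. Hence $\mathbb EJ^4\le3(\mathbb EJ^2)^2$, and Hölder's inequality gives $(\mathbb E|J|)^2\ge\mathbb EJ^2/3$. Since $J$ is centered,
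$$\mathbb P(J\ge0)\ge\frac{(\mathbb E|J|)^2}{4\,\mathbb EJ^2}\ge\frac1{12}.$$

The density of $\upsilon$ with respect to the uniform law has second moment $\prod_i(1+y_i^2)\le e^L$. By Cauchy–Schwarz, every closed half-space containing $y$ has uniform measure at least $e^{-L}/144$.

By Sauer's lemma, half-spaces cut out at most $2^{(n+1)^2}$ subsets of the cube. The probability that some block misses some half-space of at least that measure is thus at most
$$2s\cdot2^{(n+1)^2}\exp\big(-d^{3/4}/(576s)\big).$$
This is below $1/4$, because $d\ge s^{10}$ is large and $n\le C_0s\log d+1$. Outside this event, no point of $\mathcal Y$ can be strictly separated from a block, which proves (b). ∎

### C.4 Proof of Lemma 5.8

**The limit.** Let
$$\beta^*=\Big(-\frac{\theta_S}{\mathbb EY^2}-\frac38\mathbf 1_P,\ \ \frac p{16}\mu,\ \ 0\Big).$$
Substituting in (1) gives (3). The covariance of (1) with (3) is
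$$-w_1-\frac38\sum_{j\in P}w'_j-\frac18\Big(\sum_{j\in P}w'_j+4\Lambda\Big)=-\frac12\Big(\sum_{j\in S}w_j+\Lambda\Big).$$
That is, $\Psi\beta^*=-\mathbf e/2$. Since $\sqrt t\,\lambda_t\to\infty$, we get $\hat\beta_t\to\beta^*$ in probability.

Let $\mathcal D_t$ be the event that $\hat\Psi_t\succ0$ and that $\hat\beta_t=(\hat\beta_S,\hat M,\hat y)$ lies within a small fixed distance of $\beta^*$. We take $\mathcal D_t$ empty for the finitely many $t$ for which $\lambda_t$ is not yet small.

**The unperturbed solutions.** Let $\mathcal L_\delta$ be the Lasso objective for the perturbed data. We have $\|\vartheta\|_1\ge\langle\mathbf e,\Phi\vartheta\rangle$, with equality exactly when $\vartheta\ge0$. Replacing $\|\vartheta\|_1$ by this lower bound turns $\mathcal L_0$ into a strictly convex function of $\Phi\vartheta$, minimized at $\Phi\theta+\lambda_t\hat\beta_t$. So the set of minimizers of $\mathcal L_0$ is
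$$\mathcal U=\{\vartheta\ge0:\Phi\vartheta=\Phi\theta+\lambda_t\hat\beta_t\},$$
provided that this set is nonempty. Every point of $\mathcal U$ has residuals $\hat e_l$.

Pick any $j_i\in H_i$ for $i\le N$. We show that some point of $\mathcal U$ puts the whole mass $\lambda_t\hat M_i$ of each heavy block on $j_i$. The coordinates in $S$ are positive because $\lambda_t$ is small. It therefore suffices to spread the mass of each light block so that its $y_j$ have barycenter
$$y=\frac{\hat y-\sum_{i\le N}\hat M_iy_{j_i}}{\sum_{i>N}\hat M_i}.$$
At $\beta^*$, we have $\hat y=0$, the heavy masses equal $5\sqrt p$, and the denominator is at least $p/32$. For small $c_0$, Lemma 5.7(a) then gives
$$\|y\|_\infty\le160N/\sqrt p\le\tfrac14,\qquad\|y\|_2^2\le2\cdot160^2Nn/p\le L/2 .$$
So $y\in\mathcal Y$ on $\mathcal D_t$, and Lemma 5.7(b) supplies the required weights.

**The perturbed solutions.** Suppose that (4) fails along a sequence of perturbations with $\delta\to0$ and lead at least $\varrho$. The Lasso solutions are bounded. Passing to a subsequence, we may assume that $F$ is constant, that the $Z_l$ converge, and that the solutions converge to some $\vartheta$. Uniformly on bounded sets,
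$$\mathcal L_\delta(w)=\mathcal L_0(w)-\frac{2\delta}t\sum_{l\le t}\big(Y_l+\varepsilon_l-\langle X_l,w\rangle\big)\langle Z_l,w\rangle+O(\delta^2).$$
Hence $\vartheta\in\mathcal U$.

Compared with any point of $\mathcal U$, a perturbed solution has no larger $\mathcal L_\delta$ and no smaller $\mathcal L_0$. Dividing by $\delta$ and passing to the limit shows that $\vartheta$ maximizes $\sum_j\vartheta_j\,\mathrm{sc}_j$ over $\mathcal U$, for the limiting scores.

The light scores vanish in the limit, and $\vartheta_S$ and the block masses are constant on $\mathcal U$. Since the heavy masses can be placed on any indices, $\vartheta$ puts each of them on the leader of its block.

Thus $\vartheta_j\ge1/(2p)$ on $S$, $\vartheta_j\ge4.9\lambda_t\sqrt p$ on $F$, and $0\le\vartheta_j\le\lambda_t$ elsewhere. Since $4\sqrt{s+N}<4.9\sqrt p$, for small $\delta$ both thresholds return exactly $S\cup F$.

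The map $\Phi$ is injective on vectors supported on $S\cup F$, and $\hat\Psi_t\succ0$. So the refit converges to $\theta+v_t^F$ as $\delta\to0$. This contradicts the failure of (4). ∎
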